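# Domains of attraction and limit laws for radially renormalised extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papastathopoulos, De Monte, Campbell and Rue obtained a Poisson point process limit for random vectors whose radius is recentred and rescaled by functions of the direction. They assume that almost every conditional radial distribution lies in a max-domain of attraction, and that the convergence is dominated. We replace these sufficient conditions by necessary and sufficient ones. For norming functions tied to two quantile sets, a class that includes theirs, the Poisson limit holds if and only if the conditional quantile function is of extended regular variation in probability and a uniform integrability condition is met. The second condition can always be secured by changing the norming on a vanishing set of directions. The limit can hold when no single direction is in a domain of attraction. We also determine all atomless limit laws of quantile-normalised exceedances. They are generated by random quantile functions that are stationary under changes of threshold, and they form a much larger class than the radial generalised Pareto family. A sharp integral inequality singles out that family within the class and yields the necessity of our conditions.

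## 1 Introduction

Damaging floods, storms and financial losses often arise from several variables acting together, at levels that have not yet been observed. Assessing their risk requires extrapolation, and extrapolation is justified by limit theorems. For one variable the theory is complete. The possible limits of threshold exceedances are the generalised Pareto (GP) distributions (Balkema & de Haan 1974, Pickands 1975), and the distributions attracted to each limit are known exactly (Gnedenko 1943, de Haan & Ferreira 2006).

For random vectors, multivariate regular variation (de Haan & Resnick 1977) and conditional extremes (Heffernan & Tawn 2004) describe particular regions of the joint tail. The geometric approach (Nolde & Wadsworth 2022, Wadsworth & Campbell 2024) treats all directions together by studying the radius given the direction. Its point process foundation is Theorem 2 of Papastathopoulos, De Monte, Campbell & Rue (2023), abbreviated PDCR below. That theorem gives a Poisson limit with a GP radial intensity whose shape may depend on the direction.

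PDCR assume a univariate limit in almost every direction and integrate it by dominated convergence. The angular-radial model of Mackay & Jonathan (2023) also starts from a GP tail in each direction. Later work, including De Monte et al. (2025), Leonelli & Gamerman (2026) and Mackay et al. (2026), develops models and diagnostics on this basis. To our knowledge, two basic questions have remained open. Which distributions are attracted to the Poisson limit, and which other limits are possible? Univariate theory does not answer them, because a limit for the whole vector only controls averages over directions, and averages can converge when none of their terms does.

In this paper we answer both questions for quantile-based norming. Theorem 1 gives necessary and sufficient conditions for the Poisson limit, and contains the theorem of PDCR as a special case. Its main content is the necessity, which says that averaging over directions cannot produce a GP limit out of conditional tails that stay away from the GP form. Theorem 2 describes every atomless limit of the exceedances and shows that each of them occurs.

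The sufficiency in Theorem 1 refines the argument of PDCR, with Vitali's theorem in place of dominated convergence. The necessity rests on an inequality for increasing functions, Lemma 1, which we have not seen elsewhere. For Theorem 2 we average over thresholds to obtain an invariant law. This device goes back to Krylov & Bogolyubov (1937), and our use of it is modelled on the theory of tangent distributions of measures (Mörters & Preiss 1998, Hochman 2010).

Sections 2.1 and 2.2 set out the notation and the class of norming functions. Section 2.3 characterises the Poisson limit, Section 2.4 treats exceedances and return sets, and Section 2.5 classifies the limit laws. Section 3 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Theory

### 2.1 Notation and background

*Radii and directions.* Let $X$ be a random vector in $\mathbb R^d\setminus\{0\}$, $d\ge1$, and let $\|\cdot\|$ be a norm with unit sphere $\mathbb S$. Put $R=\|X\|$ and $W=X/R$. Let $\mu$ be the law of $W$, and let $F_w$ be the distribution function of $R$ given $W=w$. With left-continuous inverses, define
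$$U_w(x)=F_w^{-1}(1-1/x),\quad x>1,\qquad V_w(t)=U_w(e^t),\quad t>0 .$$
Throughout, $S$ is a standard exponential variable independent of everything else. Thus $(R,W)$ has the law of $(V_W(S),W)$. Convergence in distribution is written $\Rightarrow$, and $C_K^+$ denotes the nonnegative continuous functions with compact support.

*Generalised Pareto measures.* For $\xi\in\mathbb R$ let $h_\xi(s)=(e^{\xi s}-1)/\xi$, with $h_0(s)=s$. This function maps $\mathbb R$ increasingly onto $\mathbb E_\xi=\{z:1+\xi z>0\}$. Let $\nu_\xi$ be the image of $e^{-s}ds$ under $h_\xi$. Its tail function is $\Lambda_\xi(z)=(1+\xi z)^{-1/\xi}$. Given a Borel function $\xi:\mathbb S\to\mathbb R$, put
$$\overline{\mathbb E}=\bigcup_{w\in\operatorname{supp}\mu}\big(\mathbb E_{\xi(w)}\cup\{\sup\mathbb E_{\xi(w)}\}\big)\times\{w\},\qquad \nu(dz,dw)=\nu_{\xi(w)}(dz)\,\mu(dw).$$
For a function $f$ or a subset $K$ of $\overline{\mathbb E}$, we write $f_w$ and $K_w$ for the sections at $w$. Functions are extended by zero outside their domain.

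*Renormalised radii.* Norming functions are Borel functions $a_n>0$ and $b_n$ on $\mathbb S$, $n\ge2$. Put $Z_n=\{R-b_n(W)\}/a_n(W)$ and
$$\nu_{n,w}=n\,\mathbb P(Z_n\in\cdot\mid W=w),\qquad \Lambda_{n,w}(z)=\nu_{n,w}((z,\infty)),\qquad \nu_n(dz,dw)=\nu_{n,w}(dz)\mu(dw).$$
The renormalised quantile function $v_{n,w}(s)=\{V_w(\log n+s)-b_n(w)\}/a_n(w)$, defined for $s>-\log n$, satisfies
$$\nu_{n,w}(B)=\int_{-\log n}^\infty 1_B\{v_{n,w}(s)\}\,e^{-s}ds,\qquad v_{n,w}(s)\le z\iff\Lambda_{n,w}(z)\le e^{-s}.\tag{1}$$

*Point measures.* For independent copies $(Z_{n,i},W_i)$ of $(Z_n,W)$, let
$$P_n=\sum_{i=1}^n\delta\big[\big(Z_{n,i},W_i,i/(n+1)\big)\big],$$
restricted to $\overline{\mathbb E}\times(0,1)$. Let $P$ be the Poisson point process with intensity $\nu(dz,dw)\,dt$. Whenever convergence of $P_n$ is discussed, we work in the usual setting for vague convergence: $\overline{\mathbb E}$ is locally compact and $\nu$ is finite on compact sets. Both properties hold if $\xi$ is continuous. In this setting $P_n\Rightarrow P$ if and only if $\nu_n\to\nu$ vaguely. This is the classical criterion (Resnick 1987, Proposition 3.21), which is read off from
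$$\mathrm E\,e^{-P_n(f)}=\prod_{i=1}^n\Big\{1-n^{-1}\nu_n\big(1-e^{-f(\cdot,\,i/(n+1))}\big)\Big\}.$$

### 2.2 Univariate extremes and calibrated norming functions

A univariate distribution with tail quantile function $U$ lies in the max-domain of attraction with shape $\xi$ if and only if, for some positive function $a$,
$$\{U(tx)-U(t)\}/a(t)\to h_\xi(\log x)\quad\text{as }t\to\infty,\qquad x>0$$
(de Haan & Ferreira 2006, Theorem 1.1.6). This property is called extended regular variation. Our directional version of it is the following.

**Condition (ERV).** For every $x>0$, as $n\to\infty$,
$$\frac{U_W(nx)-U_W(n)}{U_W(2n)-U_W(n)}\longrightarrow\frac{h_{\xi(W)}(\log x)}{h_{\xi(W)}(\log 2)}\quad\text{in probability},\tag{2}$$
where a ratio with zero denominator counts as infinite.

In one dimension, convergence to types forces the norming constants to agree asymptotically with quantiles. With a continuum of directions this no longer happens, as Example 3 will show, so the link with quantiles has to be specified.

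**Definition 1.** Norming functions are *calibrated* if, for some Borel function $c:\mathbb S\to(0,\infty)$,
$$v_{n,W}(0)\to0\quad\text{and}\quad v_{n,W}(c(W))\to h_{\xi(W)}(c(W))\qquad\text{in probability}.\tag{3}$$

Calibration fixes the two free functions $a_n$ and $b_n$ by means of two quantile sets. It places no restriction on the tail. Indeed, if the $F_w$ are continuous, then for any $\xi$ and $c$ the *quantile norming*
$$b_n(w)=U_w(n),\qquad a_n(w)=\frac{U_w(ne^{c(w)})-U_w(n)}{h_{\xi(w)}(c(w))}\tag{4}$$
satisfies (3) with equality. The norming functions displayed by PDCR for $\xi>-1$ are (4) with $c=\log(1+\xi)/\xi$.

### 2.3 Characterisation of the Poisson limit

Theorem 2 of PDCR states that $P_n\Rightarrow P$ under two conditions.

- **(D1)** For $\mu$-almost every $w$, $F_w$ is attracted to the shape $\xi(w)$ with constants $a_n(w)$ and $b_n(w)$. That is, $\Lambda_{n,w}(z)\to\Lambda_{\xi(w)}(z)$ for all $z\in\mathbb E_{\xi(w)}$.
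- **(D2)** On compact intervals, the total variation of $\nu_{n,w}-\nu_{\xi(w)}$ is eventually bounded by a $\mu$-integrable function $\Delta(w)$.

Our main result identifies the exact conditions.

**Theorem 1.**

*(i) For calibrated norming functions, the following statements are equivalent.*

- *(a) $P_n\Rightarrow P$.*
- *(b) Condition (ERV) holds and, for every compact $K\subset\overline{\mathbb E}$, the functions $w\mapsto\nu_{n,w}(K_w)$, $n\ge2$, are uniformly $\mu$-integrable.*
- *(c) For every $f\in C_K^+(\overline{\mathbb E})$,*
$$\int_{\mathbb S}\big|\nu_{n,w}(f_w)-\nu_{\xi(w)}(f_w)\big|\,\mu(dw)\to0 .$$

*(ii) Calibrated norming functions for which $P_n\Rightarrow P$ exist if and only if (ERV) holds.*

Appendix A.4 contains the proof. By (1), condition (D1) gives $v_{n,w}(s)\to h_{\xi(w)}(s)$ for all $s$ and almost every $w$, so it implies both calibration and (ERV). Condition (D2) gives $\nu_{n,w}(K_w)\le\nu_{\xi(w)}(K_w)+\Delta(w)$ for large $n$, and hence uniform integrability. The theorem of PDCR is therefore a special case of the implication from (b) to (a). Statement (c) also strengthens its conclusion, since it gives convergence uniformly over all Borel sets of directions. Part (ii) shows that no integrability condition enters the domain of attraction itself.

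In all examples, $d=2$, $W=(\cos\theta,\sin\theta)$ with $\theta$ uniform on $[0,2\pi)$, and $X=V_\theta(S)W$. The first shows that (D1) can fail in every direction.

**Example 1.** Let $V_\theta(0)=0$ and
$$V_\theta'(t)=1+\tfrac12\cos(t)\exp\big[-t\sin^2\{\theta-\log(1+t)\}\big].$$
Take $\xi\equiv0$, $b_n=V_\theta(\log n)$ and $a_n=1$. The exponential factor has mean tending to zero as $t\to\infty$, so $v_{n,W}(s)\to s$ in probability for each $s$. Hence the norming is calibrated and (ERV) holds. Since $V_\theta'\ge1/2$, we have $\Lambda_{n,w}(z)\le e^{2|z|}$. Theorem 1 gives $P_n\Rightarrow P$.

Now fix any $\theta$ and define $t_k$ by $\log(1+t_k)=\theta+k\pi$. At $t=t_k+s$ the exponential factor tends to one, locally uniformly in $s$. Along a subsequence on which $t_k\to\phi$ modulo $2\pi$,
$$V_\theta(t_k+s)-V_\theta(t_k)\to s+\tfrac12\{\sin(\phi+s)-\sin\phi\}.$$
This limit is not a multiple of any $h_\xi$. Thus no conditional radial distribution belongs to any max-domain of attraction.

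The next two examples show that uniform integrability is not automatic in part (i), and that calibration cannot be omitted.

**Example 2.** Partition the circle into arcs $A_k$ with $\mu(A_k)=2^{-k}$, $k\ge1$. On $A_k$ let $V_\theta(t)=t+k^2\min\{(t-k\log4)_+,1\}$. Then (D1) holds for the norming (4) with $\xi\equiv0$ and $c\equiv1$. For $n=4^k$, however, $Z_n\ge-k\log4/(1+k^2)\ge-1$ on $A_k$. Hence $\nu_n([-1,\infty]\times\mathbb S)\ge2^k$, and $P_n$ does not converge to $P$.

**Example 3.** Let $V_\theta(t)=t$, $b_n=\log n$ and $a_n=-\log\langle n\theta/2\pi\rangle$ almost everywhere, where $\langle\cdot\rangle$ is the fractional part. Then $\Lambda_{n,w}(z)=\min\{n,\langle n\theta/2\pi\rangle^z\}$. For $z>-1$ its average over any arc tends to $1/(1+z)=\Lambda_1(z)$. So $P_n\Rightarrow P$ with $\xi\equiv1$, although the radius is exponential and (ERV) holds with $\xi\equiv0$. Here the first half of (3) holds and the second fails.

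The proof of necessity uses only a small part of the Poisson limit. For a constant shape, it does not use the directions at all.

**Proposition 1.** *Let the norming functions be calibrated, with $\xi$ and $c$ constant.*

*(i) Suppose that $\limsup_n n\,\mathrm E\varphi(Z_n)\le\nu_\xi(\varphi)$ for every $\varphi\in C_K^+$ supported in some fixed neighbourhood of the two points $0$ and $h_\xi(c)$. Then (ERV) holds.*

*(ii) If $\mathbb P(\max_{i\le n}Z_{n,i}\le z)\to\exp\{-\Lambda_\xi(z)\}$ for all $z\in\mathbb E_\xi$, then $P_n\Rightarrow P$.*

### 2.4 Exceedances and return sets

Above the quantile set, integrability is automatic and (ERV) is the only condition. The return set with period $T$ is $\mathsf X_T=\{rw:r>U_w(T)\}$. Extrapolation from period $n$ to period $nx$ under the GP model gives the set
$$\mathsf X_{n,x}=\{rw:r>b_n(w)+a_n(w)h_{\xi(w)}(\log x)\}.$$

**Proposition 2.** *Let the $F_w$ be continuous, let $\xi$ and $c>0$ be arbitrary Borel functions, and use the norming (4). The following statements are equivalent.*

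- *(a) Condition (ERV) holds.*
- *(b) Given $R>U_W(n)$, the pair $(Z_n,W)$ converges in distribution to $(h_{\xi(W)}(S),W)$.*
- *(c) For every $x>1$, $\ n\,\mathbb P(X\in\mathsf X_{n,x}\,\triangle\,\mathsf X_{nx})\to0$.*

Both propositions are proved in Appendix A.5. Statement (b) is the radial GP limit of PDCR. Thus that limit holds exactly when the extrapolated return sets are asymptotically correct, in the sense that their symmetric difference from the true sets is of negligible probability relative to $1/n$.

### 2.5 Limit laws beyond the radial generalised Pareto family

PDCR (Section 2.7) describe the radial GP distributions as the only non-trivial limits of radially renormalised exceedances. This is correct under (D1), but in general there are many other limits. Fix a constant $c>0$, assume that the $F_w$ are continuous, and consider
$$(Y_n,W)\ \text{ given }\ R>U_W(n),\qquad Y_n=\frac{R-U_W(n)}{U_W(ne^c)-U_W(n)}.\tag{5}$$

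Let $\mathcal V$ be the set of strictly increasing, left-continuous functions $u:(0,\infty)\to[0,\infty)$, with the $\sigma$-field generated by evaluations. Raising the threshold acts on $\mathcal V$ through the semigroup
$$\Theta_tu(s)=\frac{u(t+s)-u(t)}{u(t+c)-u(t)},\qquad s,t>0.\tag{6}$$
The law in (5) is that of $(\Theta_{\log n}V_W(S),W)$.

**Definition 2.** A probability measure $Q$ on $\mathcal V$ is *threshold-stationary* if it is invariant under every $\Theta_t$. The law $H^Q$ of $u(S)$, where $u\sim Q$, is the *exceedance law* of $Q$.

The point mass at $h_\xi/h_\xi(c)$ is threshold-stationary, and its exceedance law is GP. So is, for any continuous process $B$ with stationary increments, the law of
$$u(s)=\int_0^se^{B(r)}dr\Big/\int_0^ce^{B(r)}dr$$
threshold-stationary; the GP case corresponds to $B(r)=\xi r$.

**Theorem 2.**

*(i) Let $\mu$ be a probability measure on $\mathbb S$, and let $(H_w)$ be a kernel of atomless probability measures on $[0,\infty)$. Then $H_w(dy)\mu(dw)$ is the weak limit of (5), for some $X$ with continuous conditional radial distributions, if and only if there is a kernel $(Q_w)$ on $\mathcal V$ such that:*

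- *for $\mu$-almost every $w$, $Q_w$ is threshold-stationary and $H_w=H^{Q_w}$;*
- *at every atom $w$ of $\mu$, $Q_w$ is the point mass at $h_\xi/h_\xi(c)$ for some $\xi=\xi(w)$.*

*(ii) Let $Q$ be threshold-stationary. Suppose that, for some $\xi\in\mathbb R$,*
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}H^Q((j,j+\varepsilon])\le e^{-j(1+\xi)c}\,h_\xi(c),\qquad j=0,1.\tag{7}$$
*Then $Q$ is the point mass at $h_\xi/h_\xi(c)$. In particular, $H^Q$ is a GP distribution with lower end point zero only if $Q$ is such a point mass.*

Appendix A.6 contains the proof. The right-hand side of (7) is the density of $h_\xi(S)/h_\xi(c)$ at $j$. Part (ii) therefore says that no other limit law has a density at most that of a given GP limit at both calibration points. For $d=1$ both directions are atoms, and part (i) reduces to the classical description of the limits. The following example shows that other limits arise from smooth densities.

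**Example 4.** Let $\omega=2+\cos\theta$ and $V_\theta(t)=t+\sin(\omega t)/(2\omega)$. By the Riemann–Lebesgue lemma, $(\theta,\omega t\bmod2\pi)\Rightarrow(\theta,\Phi)$ as $t\to\infty$, where $\Phi$ is uniform and independent of $\theta$. Hence, jointly with $\theta$,
$$V_\theta(t+s)-V_\theta(t)\Rightarrow A(s)=s+\frac{\sin(\Phi+\omega s)-\sin\Phi}{2\omega}.$$
Thus (5) converges, and $Q_w$ is the law of $A/A(c)$ given $\theta$. By Theorem 2(ii), the limit is not GP in any direction.

The density of $X$ in this example satisfies $-\log f_X(x)=\|x\|+\log\|x\|+O(1)$ as $\|x\|\to\infty$, for the Euclidean norm. It therefore meets, uniformly, the log-density condition in Proposition 6(ii) of PDCR. That proposition would give a standard exponential limit for the excess $R-U_W(n)$. The actual limit $A(S)$ has conditional second moment $2+1/\{4(1+\omega^2)\}$, which exceeds $2$. So the proposition needs a further regularity assumption. In one dimension the same obstruction is familiar from von Mises' distribution $1-e^{-x-\sin x}$.

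## 3 Discussion

For calibrated norming, the domain of attraction of the radial Poisson limit is described by one condition, extended regular variation in probability. It is weaker than attraction in almost every direction because the set of directions in which the GP approximation is poor may keep moving as the threshold rises. The theory also explains what can happen outside this domain. The conditional tails may fluctuate forever while their distribution over directions settles, and the exceedances then have a limit that is not GP.

Our results concern independent observations and deterministic norming functions, and they give no rates. Theorem 2 covers atomless limits only. Limits with atoms would require a treatment of quantile functions that are flat over long ranges. Proposition 1 concerns a limit over all high thresholds, and does not say that a good pooled fit at one threshold validates a model.

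## References

Balkema, A. A. & de Haan, L. (1974), Residual life time at great age, *Ann. Probab.* **2**, 792–804.

de Haan, L. & Ferreira, A. (2006), *Extreme Value Theory: An Introduction*, Springer.

de Haan, L. & Resnick, S. I. (1977), Limit theory for multivariate sample extremes, *Z. Wahrsch. Verw. Gebiete* **40**, 317–337.

De Monte, L., Huser, R., Papastathopoulos, I. & Richards, J. (2025), Generative modelling of multivariate geometric extremes using normalising flows, arXiv:2505.02957.

Gnedenko, B. (1943), Sur la distribution limite du terme maximum d'une série aléatoire, *Ann. Math.* **44**, 423–453.

Heffernan, J. E. & Tawn, J. A. (2004), A conditional approach for multivariate extreme values, *J. R. Stat. Soc. B* **66**, 497–546.

Hochman, M. (2010), Dynamics on fractals and fractal distributions, arXiv:1008.3731.

Krylov, N. & Bogolyubov, N. (1937), La théorie générale de la mesure dans son application à l'étude des systèmes dynamiques de la mécanique non linéaire, *Ann. Math.* **38**, 65–113.

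Leonelli, M. & Gamerman, D. (2026), Self-thresholding angular-radial models of extremal dependence, arXiv:2610.33238.

Mackay, E. & Jonathan, P. (2023), Modelling multivariate extremes through angular-radial decomposition of the density function, arXiv:2310.12711.

Mackay, E., Richards, J. & Jonathan, P. (2026), Diagnostic tools for extreme value regression models, arXiv:2606.02676.

Mörters, P. & Preiss, D. (1998), Tangent measure distributions of fractal measures, *Math. Ann.* **312**, 53–93.

Nolde, N. & Wadsworth, J. L. (2022), Linking representations for multivariate extremes via a limit set, *Adv. Appl. Probab.* **54**, 688–717.

Papastathopoulos, I., De Monte, L., Campbell, R. & Rue, H. (2023), Statistical inference for radial generalised Pareto distributions and return sets in geometric extremes, arXiv:2310.06130. Numbering follows the revised version with this title.

Pickands, J. (1975), Statistical inference using extreme order statistics, *Ann. Statist.* **3**, 119–131.

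Resnick, S. I. (1987), *Extreme Values, Regular Variation, and Point Processes*, Springer.

Wadsworth, J. L. & Campbell, R. (2024), Statistical inference for multivariate extremes via a geometric approach, *J. R. Stat. Soc. B* **86**; arXiv:2208.14951.

## Appendix A: Proofs

### A.1 An inequality for increasing functions

In this subsection $\xi\in\mathbb R$ and $c>0$ are constants. Put $p=h_\xi/h_\xi(c)$, so that $p'(y)=e^{\xi y}/h_\xi(c)$ is a probability density on $(0,c)$. A function $u\in\mathcal V$ has a finite derivative almost everywhere, and we define
$$D(t)=u(t+c)-u(t),\qquad J_0(t)=\frac{D(t)}{u'(t)},\qquad J_1(t)=\frac{e^{\xi c}D(t)}{u'(t+c)} .$$
The last two quantities take values in $(0,\infty]$. Both equal $h_\xi(c)$ when $u$ is an affine function of $h_\xi$.

**Lemma 1.** *Let $u\in\mathcal V$ and $\tau>0$, and suppose that $1/u'$ is integrable on $(\tau,\tau+2c)$. Then*
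$$\frac1c\int_0^c\big[p(x)J_0(\tau+x)+\{1-p(x)\}J_1(\tau+x)\big]dx\ \ge\ h_\xi(c).\tag{A.1}$$
*Equality holds only if $u$ is an affine function of $h_\xi$ on $(\tau,\tau+2c)$.*

*Proof.* Put $g(s)=\log u'(\tau+s)-\xi s$. This is integrable on $(0,2c)$, because $|\log u'|\le u'+1/u'$. For $0<x<c$ let
$$g_1(x)=\int_0^cp'(y)g(x+y)\,dy,\qquad g_2(x)=p(x)g(x)+\{1-p(x)\}g(x+c).$$
Monotonicity of $u$ and Jensen's inequality give
$$D(\tau+x)\ge\int_0^cu'(\tau+x+y)\,dy=h_\xi(c)e^{\xi x}\int_0^cp'(y)e^{g(x+y)}dy\ge h_\xi(c)\,e^{\xi x+g_1(x)}.\tag{A.2}$$
By convexity of the exponential function,
$$\frac{p(x)}{u'(\tau+x)}+\frac{\{1-p(x)\}e^{\xi c}}{u'(\tau+x+c)}=e^{-\xi x}\big[p(x)e^{-g(x)}+\{1-p(x)\}e^{-g(x+c)}\big]\ge e^{-\xi x-g_2(x)}.$$
The integrand in (A.1) is therefore at least $h_\xi(c)\,e^{g_1(x)-g_2(x)}$. By Fubini's theorem,
$$\int_0^cg_1(x)\,dx=\int_0^cp(s)g(s)\,ds+\int_c^{2c}\{1-p(s-c)\}g(s)\,ds=\int_0^cg_2(x)\,dx .$$
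Since $e^y\ge1+y$, inequality (A.1) follows.

Equality in (A.1) forces equality in both steps of (A.2) for almost every $x$. For such $x$, the function $u(\tau+\cdot)$ is absolutely continuous on $(x,x+c)$ and $g$ is almost everywhere constant there. These intervals overlap and cover $(0,2c)$. Hence $u$ is absolutely continuous on $(\tau,\tau+2c)$, with derivative proportional to $e^{\xi t}$. ∎

**Lemma 2.** *Let $u$ be a random element of $\mathcal V$. Suppose that, for almost every $t>0$, the law of $\Theta_tu(S)$ satisfies the two bounds in (7). Then, almost surely, $u=\alpha+\beta h_\xi$ on $(0,\infty)$ for some random $\alpha$ and $\beta>0$.*

*Proof.* By Fubini's theorem, for almost every $t$ the function $u$ is almost surely differentiable at $t$ and at $t+c$. Fix such a $t$ for which the bounds hold, and let $j\in\{0,1\}$. Since $u$ is strictly increasing, the set
$$\{s:j<\Theta_tu(s)\le j+\varepsilon\}=\{s>jc:u(t+s)-u(t+jc)\le\varepsilon D(t)\}$$
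is an interval with left end point $jc$. Its length $\ell_\varepsilon$ tends to zero with $\varepsilon$, and $\ell_\varepsilon/\varepsilon\to D(t)/u'(t+jc)$. Hence
$$\varepsilon^{-1}\,\mathbb P\{j<\Theta_tu(S)\le j+\varepsilon\mid u\}\to e^{-j(1+\xi)c}J_j(t).$$
Fatou's lemma and (7) give
$$\mathrm EJ_j(t)\le h_\xi(c),\qquad j=0,1,\quad\text{for almost every }t>0.\tag{A.3}$$

In particular, $J_0$ is almost surely locally integrable on $(0,\infty)$. Strict monotonicity bounds $D$ away from zero on compact sets, so $1/u'$ is almost surely locally integrable too. Lemma 1 thus applies for every $\tau>0$. The left-hand side of (A.1) is almost surely at least $h_\xi(c)$, while its expectation is at most $h_\xi(c)$ by (A.3). So equality holds almost surely, simultaneously for all rational $\tau>0$. The intervals $(\tau,\tau+2c)$ overlap and cover $(0,\infty)$, which proves the claim. ∎

### A.2 Limit points of renormalised quantile functions

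Let $\mathcal D$ be the space of nondecreasing, left-continuous functions from $(0,\infty)$ to $[0,\infty]$, with the topology of convergence at continuity points. By Helly's theorem it is compact and metrisable, and $\mathcal V$ is a Borel subset. If $u_k\to u$ in $\mathcal D$ and $s_k\to s>0$, then
$$u(s)\le\liminf_k u_k(s_k)\le\limsup_k u_k(s_k)\le u(s+).\tag{A.4}$$
We extend (6) to finite functions in $\mathcal D$ by setting $\Theta_tu\equiv1$ when the denominator vanishes. Then $\Theta_t\Theta_ru=\Theta_{t+r}u$ whenever $\Theta_ru(t+c)>\Theta_ru(t)$.

Let $M$ be a Borel function of $W$ with values in a locally compact separable metric space $\mathbb M$. Suppose that $c=c(W)$ is a continuous function of $M$. Using this $c$, put $u_n=\Theta_{\log n}V_W$, and note that $u_n(c)=1$.

**Lemma 3.** *Let $O\subset\mathbb M\times\mathbb R$ be an open set containing $\mathbb M\times\{0,1\}$. Let $\rho$ be a Radon measure on $O$ with $\rho(\mathbb M\times\{0,1\})=0$, and suppose that*
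$$\limsup_n\mathrm E\varphi(M,u_n(S))\le\rho(\varphi),\qquad\varphi\in C_K^+(O).\tag{A.5}$$
*Let $T_k$ be random variables, independent of $(W,S)$ and bounded below by constants tending to infinity. Put $N_k(t)=\lceil e^{T_k+t}\rceil$, and suppose that $(M,u_{N_k(0)})\Rightarrow(M,u)$ in $\mathbb M\times\mathcal D$.*

*Then $u\in\mathcal V$ almost surely. Moreover, for almost every $t>0$, we have $(M,u_{N_k(t)})\Rightarrow(M,\Theta_tu)$, and the law of $(M,\Theta_tu(S))$ is at most $\rho$ on $O$.*

*Proof.* Fix $t>0$ and put $t_k=\log N_k(t)-\log N_k(0)$, so that $t_k\to t$. By Skorokhod's theorem we may take copies $(M_k,\tilde u_k,t_k)$ of $(M,u_{N_k(0)},t_k)$ that converge almost surely to $(M,u,t)$, with $S$ independent of them. The corresponding values $c_k$ converge to $c$. Put
$$G_k=\{\tilde u_k(t_k+c_k)>\tilde u_k(t_k)\},\qquad Y^{(k)}=\Theta_{t_k}\tilde u_k(S).$$
For $\varphi\in C_K^+(O)$, the semigroup property gives
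$$\mathrm E[\varphi(M_k,Y^{(k)});G_k]\le\mathrm E\varphi(M,u_{N_k(t)}(S)).$$
By (A.5), the upper limit of the right-hand side is at most $\rho(\varphi)$. Fatou's lemma therefore yields the following principle.

$(*)$ *Suppose that, on an event $G$, the events $G_k$ eventually occur and $Y^{(k)}$ has a finite limit $Y$. Then $\mathbb P\{(M,Y)\in\cdot\,;G\}\le\rho$ on $O$. In particular, $\mathbb P(G)=0$ if $Y\in\{0,1\}$ on $G$.*

The same reasoning applies to $\tilde u_k(S)$ itself. By (A.4) we have $u(c)\le1\le u(c+)$. If $u$ is constant, it thus equals one and $\tilde u_k(S)\to1$. Hence $u$ is almost surely not constant.

Consider next the three events
$$\begin{aligned}
B_1(t)&=\{u((t+S)+)<\infty=u(t+c)\},\\
B_2(t)&=\{u(t)=u((t+S)+)<u(t+c)<\infty\},\\
B_3(t)&=\{S>c,\ \ u(t+)<u(t+c)=u((t+S)+)<\infty\}.
\end{aligned}$$
By (A.4), on each of them $G_k$ eventually occurs. Also $Y^{(k)}\to0$ on $B_1(t)$ and $B_2(t)$, and $Y^{(k)}\to1$ on $B_3(t)$. By $(*)$ they are null events, and so is their union over rational $t>0$. We show that, given a nonconstant $u\notin\mathcal V$, one of them has positive conditional probability.

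- Suppose that $\tau=\sup\{s:u(s)<\infty\}$ is finite. Then $\tau\ge c$. For rational $t\in(\tau-c,\tau)$, the event $B_1(t)$ occurs whenever $S<\tau-t$.
- Suppose that $u$ is finite and has a maximal open interval of constancy $(\alpha,\beta)$ with $\beta<\infty$. For rational $t\in(\max\{\alpha,\beta-c\},\beta)$, the event $B_2(t)$ occurs whenever $S<\beta-t$.
- Suppose that $u$ is finite and has such an interval with $\beta=\infty$. Then $\alpha>0$. For rational $t\in(\max\{0,\alpha-c\},\alpha)$, the event $B_3(t)$ occurs whenever $S>c$.

Hence $u\in\mathcal V$ almost surely.

Finally, for almost every $t$ the function $u$ is almost surely continuous at $t$ and at $t+c$. For such $t$, (A.4) shows that, almost surely, $G_k$ eventually occurs, $\Theta_{t_k}\tilde u_k\to\Theta_tu$ in $\mathcal D$, and $Y^{(k)}\to\Theta_tu(S)$. This gives the asserted weak convergence, and $(*)$ gives the bound by $\rho$. ∎

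### A.3 From two local bounds to extended regular variation

Let the norming functions be calibrated. Take $M=(\xi(W),c(W))$, write $\xi$ and $c$ for its coordinates, and let $\mathbb M$ be its support in $\mathbb R\times(0,\infty)$. Put
$$O^*=\{(\xi,c,y)\in\mathbb M\times\mathbb R:1+\xi h_\xi(c)y>0\},\qquad\rho(\varphi)=\mathrm E\int_{\mathbb R}\varphi\big(M,h_\xi(s)/h_\xi(c)\big)e^{-s}ds .$$
The set $O^*$ is open and contains $\mathbb M\times\{0,1\}$. The measure $\rho$ is Radon on $O^*$, because $(m,s)\mapsto(m,h_\xi(s)/h_\xi(c))$ is a homeomorphism from $\mathbb M\times\mathbb R$ onto $O^*$.

**Lemma 4.** *Condition (ERV) holds if, for some open set $O$ with $\mathbb M\times\{0,1\}\subset O\subset O^*$,*
$$\limsup_n\mathrm E\varphi\big(M,v_{n,W}(S)/h_\xi(c)\big)\le\rho(\varphi),\qquad\varphi\in C_K^+(O).\tag{A.6}$$
*In particular, it holds if*
$$\limsup_n\mathrm Ef(v_{n,W}(S),W)\le\nu(f)\tag{A.7}$$
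*for every bounded, upper semicontinuous $f\ge0$ that vanishes outside a compact subset of $\overline{\mathbb E}$.*

*Proof.* By (3), with probability tending to one,
$$v_{n,W}(S)/h_\xi(c)=\alpha_n+\beta_nu_n(S),$$
where $\alpha_n\to0$ and $\beta_n\to1$ in probability. Each $\varphi\in C_K^+(O)$ is uniformly continuous and has compact support, so (A.6) implies (A.5).

Let $(M,u)$ be any weak limit point of $(M,u_n)$. Lemma 3, with deterministic $T_k$, shows that $u\in\mathcal V$ and that the law of $(M,\Theta_tu(S))$ is at most $\rho$ on $O$ for almost every $t$. Disintegrate this inequality with respect to $M$, for the countably many intervals $(j,j+\varepsilon]$ with $j\in\{0,1\}$ and $\varepsilon$ rational. Given $M$, the measure $\rho$ has a continuous density whose value at $j$ is the right-hand side of (7). By Fubini's theorem, for almost every value of $M$ the conditional law of $u$ satisfies the hypothesis of Lemma 2. Hence
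$$u=\alpha+\beta h_\xi\quad\text{with }\beta>0,\qquad\text{almost surely}.\tag{A.8}$$

Fix $x>0$ and choose $L>\max(0,-\log x)$. Put $m_n=\lceil ne^{-L}\rceil$ and $t_n=\log(n/m_n)$, so that $t_n\to L$. The left-hand side of (2) equals
$$\frac{u_{m_n}(t_n+\log x)-u_{m_n}(t_n)}{u_{m_n}(t_n+\log2)-u_{m_n}(t_n)}$$
whenever this denominator is positive. By compactness of $\mathcal D$, every subsequence has a further subsequence along which $(M,u_{m_n})$ converges weakly, and the limit has the form (A.8). By (A.4), the displayed ratio then converges in distribution, jointly with $M$, to
$$\frac{h_\xi(L+\log x)-h_\xi(L)}{h_\xi(L+\log2)-h_\xi(L)}=\frac{h_\xi(\log x)}{h_\xi(\log2)}.$$
This limit is a continuous function of $M$, so the convergence holds in probability. This proves (ERV).

For the last assertion, let $\varphi\in C_K^+(O^*)$ with $\varphi\le1$, and let $\delta>0$. By Lusin's theorem there is a compact set $A\subset\operatorname{supp}\mu$, with $\mu(A)>1-\delta$, on which $(\xi,c)$ is continuous and takes values in $\mathbb M$. The function
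$$f(z,w)=1_A(w)\,\varphi\big(\xi(w),c(w),z/h_{\xi(w)}(c(w))\big)$$
is admissible in (A.7), and $\nu(f)\le\rho(\varphi)$. The left-hand side of (A.6) is therefore at most $\rho(\varphi)+\delta$. Letting $\delta\downarrow0$ gives (A.6) with $O=O^*$. ∎

### A.4 Proof of Theorem 1

*A preliminary step.* Suppose that (ERV) and (3) hold. Every subsequence has a further subsequence along which, for almost every $w$, both (3) and (2) for all rational $x$ hold pointwise. Fix such a $w$ and suppress it from the notation. Let $r_n(s)$ be the ratio in (2) at $x=e^s$. By monotonicity, $r_n(s)\to h_\xi(s)/h_\xi(\log2)$ for every real $s$. Hence
$$v_n(s)=v_n(0)+\{v_n(c)-v_n(0)\}\,r_n(s)/r_n(c)\to h_\xi(s),\qquad s\in\mathbb R.\tag{A.9}$$
By (1), it follows that $\Lambda_{n,w}(z)\to\Lambda_\xi(z)$ for $z\in\mathbb E_\xi$.

If $f\in C_K^+(\overline{\mathbb E})$, then $f_w$ vanishes below $h_\xi(s_0)$ for some $s_0$. For large $n$ we thus have $f_w(v_n(s))=0$ for all $s\le s_0-1$. Dominated convergence in (1) gives $\nu_{n,w}(f_w)\to\nu_\xi(f_w)$. Since the initial subsequence was arbitrary,
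$$\nu_{n,W}(f_W)\to\nu_{\xi(W)}(f_W)\quad\text{in probability}.\tag{A.10}$$

*Part (i).* If (b) holds, then (A.10) and Vitali's theorem give (c). If (c) holds, then $\nu_n\to\nu$ vaguely, which is equivalent to (a).

Suppose that (a) holds, so that $\nu_n\to\nu$ vaguely. Restricting the integral in (1) to $s>0$ shows that
$$\mathrm Ef(v_{n,W}(S),W)\le\nu_n(f),\qquad f\ge0.\tag{A.11}$$
The portmanteau theorem then gives (A.7), and Lemma 4 gives (ERV). Thus (A.10) holds for each $f\in C_K^+(\overline{\mathbb E})$. The variables in (A.10) are nonnegative, and their means $\nu_n(f)$ converge to $\nu(f)<\infty$. By Scheffé's lemma they converge in $L^1$, so they are uniformly integrable. For compact $K$, choose $f\ge1_K$ to obtain (b).

*Part (ii).* Necessity follows from part (i). Conversely, assume (ERV). Start from the norming (4) with $c\equiv\log2$, replacing $a_n$ by one where it vanishes. This norming is calibrated, so (A.10) holds for it.

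Choose $f_1,f_2,\ldots\in C_K^+(\overline{\mathbb E})$ such that every compact $K$ satisfies $1_K\le f_j$ for some $j$. By (A.10), there are integers $j_n\to\infty$ such that the sets
$$A_n=\{w:\nu_{n,w}(f_{j,w})\le\nu_{\xi(w)}(f_{j,w})+1\text{ for all }j\le j_n\}$$
satisfy $\mu(A_n)\to1$. Outside $A_n$, redefine $b_n(w)=U_w(n)+1$ and $a_n(w)=1/n$. The new norming is still calibrated, and outside $A_n$ it satisfies
$$\Lambda_{n,w}(-n)=n\{1-F_w(U_w(n))\}\le1 .$$
Let $K$ be compact, with $1_K\le f_j$. For large $n$ we have $j_n\ge j$ and $K\subset\{z>-n\}$. Then $\nu_{n,w}(K_w)\le\nu_{\xi(w)}(f_{j,w})+1$ for every $w$. This bound is integrable, so (b) holds and $P_n\Rightarrow P$. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Here $\mathbb M$ is a single point. By (A.11), the hypothesis of (i) implies (A.6), so Lemma 4 gives (ERV).

The hypothesis of (ii) is equivalent to $\mathrm E\Lambda_{n,W}(z)\to\Lambda_\xi(z)$ for all $z\in\mathbb E_\xi$. This implies the hypothesis of (i), and hence (ERV). By the preliminary step of Appendix A.4, $\Lambda_{n,W}(z)\to\Lambda_\xi(z)$ in probability. By Scheffé's lemma these variables are uniformly integrable. Every compact subset of $\overline{\mathbb E}$ lies in $\{z>z_0\}$ for some $z_0\in\mathbb E_\xi$, so condition (b) of Theorem 1 holds. ∎

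*Proof of Proposition 2.* Since the $F_w$ are continuous, the conditional law in (b) is the law of $(v_{n,W}(S),W)$. If (a) holds, (A.9) shows that $v_{n,W}(S)\to h_{\xi(W)}(S)$ in probability, which gives (b). If (b) holds, the portmanteau theorem gives (A.7), and Lemma 4 gives (a).

Along each ray the two sets in (c) are nested. Therefore
$$n\,\mathbb P(X\in\mathsf X_{n,x}\triangle\mathsf X_{nx})=\int_{\mathbb S}\big|\Lambda_{n,w}\{h_{\xi(w)}(\log x)\}-1/x\big|\,\mu(dw),$$
and the integrand is at most one. Hence (a) implies (c), by the preliminary step of Appendix A.4 and bounded convergence.

Suppose that (c) holds. Every subsequence has a further subsequence along which the integrand tends to zero for almost every $w$ and all rational $x>1$. By (1) and monotonicity, $v_{n,w}(s)\to h_{\xi(w)}(s)$ along it for all $s>0$. This gives (b). ∎

### A.6 Proof of Theorem 2

*Part (ii).* If $u\sim Q$, then $\Theta_tu(S)$ has law $H^Q$ for every $t$. By Lemma 2, $u=\alpha+\beta h_\xi$ almost surely. Thus $\Theta_tu=h_\xi/h_\xi(c)$, and invariance shows that $Q$ is the point mass at this function.

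For the last assertion, invariance gives $u(c)=1$ almost surely, so $H^Q((1,\infty))=e^{-c}$. If $H^Q$ is GP with shape $\xi$ and lower end point zero, its scale must then be $1/h_\xi(c)$. So (7) holds with equality.

*Part (i), necessity.* Suppose that $(W,u_n(S))$ converges weakly to $\rho(dw,dy)=\mu(dw)H_w(dy)$. Then (A.5) holds with $M=W$ and $O=\mathbb S\times\mathbb R$. Let $T_k$ be uniform on $[k,2k]$, and pass to a subsequence along which $(W,u_{N_k(0)})\Rightarrow(W,u)$. By (A.4), the pair $(W,u(S))$ has law $\rho$. By Lemma 3, $u\in\mathcal V$ almost surely. Let $Q_w$ be the conditional law of $u$ given $W=w$.

The laws of $N_k(0)$ and $N_k(t)$ are within $t/k$ in total variation. Lemma 3 therefore shows that $(W,\Theta_tu)$ and $(W,u)$ have the same law for almost every $t>0$. By Fubini's theorem, for almost every $w$ the measure $Q_w$ is invariant under $\Theta_t$ for almost every $t$. The set of such $t$ is closed under addition, and every positive number is a sum of two elements of a set of full measure in $(0,\infty)$. So $Q_w$ is threshold-stationary, and $H_w=H^{Q_w}$.

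Let $w$ be an atom of $\mu$. Since the law of $W$ does not vary, the weak convergences above extend to test functions multiplied by a bounded Borel function of $W$. In particular, they hold conditionally on $W=w$. Thus $\Theta_{\log n}V_w(S)\Rightarrow H_w$. Weak convergence implies convergence of quantile functions, so $\Theta_{\log n}V_w$ converges in $\mathcal D$ to a deterministic function $u$, and $Q_w$ is the point mass at $u$.

Invariance now reads $u(t+s)-u(t)=D(t)u(s)$ for all $s,t>0$. It follows that $D(t+s)=D(t)D(s)$, so $D(t)=e^{\xi t}$ for some $\xi$. If $\xi\ne0$, exchanging $s$ and $t$ shows that $u$ is proportional to $h_\xi$. If $\xi=0$, the same conclusion follows from Cauchy's equation. Since $u(c)=1$, we obtain $u=h_\xi/h_\xi(c)$.

*Part (i), sufficiency.* We construct $V_w\in\mathcal V$ and take $X=V_W(S)W$ with $W\sim\mu$. The conditional radial distributions are then continuous. At an atom of $\mu$ put $V_w=h_{\xi(w)}$, which gives the required law exactly. The remaining directions can be treated separately, so we may assume that $\mu$ is atomless.

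Choose a Borel function $\zeta:\mathbb S\to[0,1)$ that is uniformly distributed under $\mu$. Define
$$\tau_k=2^k+\lfloor2^k\zeta\rfloor,\qquad k\ge1 .$$
Then $\tau_k$ is uniform on the integers in $[2^k,2^{k+1})$. Choose increasing finite $\sigma$-fields $\mathcal F_k$ that generate the Borel sets of $\mathbb S$ and make $\tau_k$ and $\tau_{k+1}$ $\mathcal F_k$-measurable.

On each cell $A$ of $\mathcal F_k$ with $\mu(A)>0$, the measure $\mu(\cdot\mid A)$ is atomless. So there is a Borel map $w\mapsto u^k_w\in\mathcal V$ whose law under $\mu(\cdot\mid A)$ is $\int Q_w\,\mu(dw\mid A)$. On null cells put $u_w^k(s)=s$. Mixtures of threshold-stationary laws are threshold-stationary. Hence, for Borel $\varphi$ with $0\le\varphi\le1$,
$$\mathrm E\big[\varphi(\Theta_tu^k_W(S));B\big]=\int_BH_w(\varphi)\,\mu(dw),\qquad B\in\mathcal F_k,\ t>0.\tag{A.12}$$

Define $V_w(t)=t$ on $(0,\tau_1]$, and recursively
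$$V_w(t)=V_w(\tau_k)+u^k_w(t)-u^k_w(\tau_k),\qquad\tau_k<t\le\tau_{k+1}.$$
Then $V_w\in\mathcal V$. Fix $L>c$. If $\tau_k<t$ and $t+L\le\tau_{k+1}$, then $\Theta_tV_w=\Theta_tu^k_w$ on $(0,L]$. The probability that some $\tau_k$ lies in $[t,t+L]$ is at most
$$\sum_{k:\,2^{k+1}>t}(L+1)2^{-k}\le4(L+1)/t .$$

Let $B\in\mathcal F_j$ and $t>2^{j+1}$. The sets $B\cap\{\tau_k<t\le\tau_{k+1}\}$, $k\ge j$, partition $B$, and the $k$th of them belongs to $\mathcal F_k$. Applying (A.12) to each set and summing gives
$$\Big|\mathrm E\big[\varphi(\Theta_tV_W(S));B\big]-\int_BH_w(\varphi)\,\mu(dw)\Big|\le e^{-L}+\frac{4(L+1)}t .$$
Let $t=\log n\to\infty$, and then let $L\to\infty$. Every Borel set of directions can be approximated in $\mu$-measure by sets from $\bigcup_j\mathcal F_j$, so the resulting convergence holds for every Borel set $B$. Hence (5) converges weakly to $H_w(dy)\mu(dw)$. ∎
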